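# Approximate Inference and Sampling of Apex-Minor-Free Ising Ferromagnets with Defects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Ising models that are ferromagnetic and field-free outside a set $R$ of *defect* spins. The fields on $R$ and the couplings within $R$ have arbitrary signs and strengths. Suppose that the graph excludes a fixed apex graph as a minor, as planar, $K_{33}$-free, $K_5$-free and bounded-genus graphs do. Suppose also that $R$ has bounded bidimensionality, meaning that no large grid minor has a defect in every branch set. We give randomized algorithms that approximate the partition function and sample within error $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$. For minor-closed classes of marked graphs that exclude an apex graph, the condition on $R$ is also necessary unless $\mathrm{NP}=\mathrm{RP}$. The algorithms run a Markov chain on a population of partial configurations that merge and split. Its convergence follows from Griffiths' inequality.

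## 1 Introduction

Efficient inference in the Ising model has three classical sources: small treewidth, planarity in zero field, and ferromagnetism. Simple models escape all three. Take a square lattice that is ferromagnetic inside, and allow arbitrary fields and couplings in its three outermost layers. The treewidth is large, the fields are not confined to a few faces, and the signs conflict. To our knowledge, no polynomial-time approximation algorithm was known for this model. We ask where such disorder can be placed in a ferromagnet without making inference hard.

**Related work.** Kasteleyn [20] and Fisher [9] reduced planar zero-field models to Pfaffians, and the reduction extends to every fixed surface [10, 29]. Arbitrary fields make the planar problem NP-hard [4]. Likhosherstov, Maximov and Chertkov combined Pfaffians with dynamic programming to treat zero-field models on $K_{33}$-free graphs [24], and later on $K_5$-free graphs [25]. They pose the description of tractable families of graphs, fields and couplings as an open question [25].

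Exact methods of this kind meet an obstacle in *vortices*, which are thin nonplanar layers attached along a face. One vortex makes counting perfect matchings #P-hard [5], and vortices determine the complexity of that problem on all minor-closed classes [30]. Perfect matchings can now be counted approximately in every graph [27], but our defect interactions need not be expressible by matching gadgets.

Jerrum and Sinclair [18] approximate the partition function of every ferromagnet whose fields have one sign. With fields of both signs the problem is #BIS-hard on general graphs [13]. Two oppositely pinned spins are enough to simulate such fields.

**Contribution.** We prove that approximate inference and sampling take polynomial time when the graph excludes a fixed apex minor and the defects have bounded bidimensionality (Theorem 3). Outside the defect set, fields must vanish and couplings must be ferromagnetic. Degrees, interaction strengths and the number of defects are unrestricted. The exponent depends on the excluded graph and on the bidimensionality bound. This yields a dichotomy for minor-closed classes of marked graphs that exclude an apex graph (Theorem 4).

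The main step is a way to combine dynamic programming with Pfaffians when the subproblems are *not* independent. Domain walls do not cross, so each defect configuration can be taken apart along a small family of subproblems. The parts still interact through the ferromagnet, and a direct recursion can lose a polynomial factor at every level. We avoid this loss by letting solutions of all subproblems merge and split in a single reversible chain.

Several ingredients have precedents. Interval decompositions for terminals on few faces come from planar optimization [8]. Our wall estimates adapt the Griffiths–Kelly–Sherman inequality [16, 21], Ginibre's proof of it [12], and Aizenman's backbone argument [2]. Samples of subproblems are used in counting algorithms for grammars and tree automata [3, 14, 26], where weights factor exactly. We also use reversible clustering processes [22], learned weights and canonical flows [17, 19], and a weak Poincaré inequality [28].

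**Structure.** Sections 2 and 3 fix the notation and the problem. Section 4 turns a model on a surface into a system of particles. Section 5 solves that system. Section 6 treats apex-minor-free graphs and states the dichotomy. Technical proofs are in Appendix A.

## 2 Definitions and Notations

Graphs are finite and simple. A graph $H$ is a *minor* of $G$ if its vertices can be represented by disjoint connected *branch sets* in $G$, with an edge between any two sets that represent adjacent vertices. Otherwise $G$ is *$H$-free*. An *apex graph* becomes planar after deleting one vertex. Both $K_5$ and $K_{33}$ are apex graphs.

A *marked graph* is a pair $(G,R)$ with $R\subseteq V(G)$. Its minors are obtained by deleting vertices, edges or marks, and by contracting edges. A contracted vertex is marked if either end was marked. The *bidimensionality* $\mathrm{bd}(G,R)$ is the largest $k$ such that $G$ has a $k\times k$ grid minor in which every branch set meets $R$ (see [15]).

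In a tree decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is the graph it induces, with each of its adhesion sets made into a clique.

A positive function $\varphi$ of spins is *symmetric* if $\varphi(-\sigma)=\varphi(\sigma)$. It is *log-supermodular* if
$$\varphi(\sigma\vee\sigma')\,\varphi(\sigma\wedge\sigma')\ge\varphi(\sigma)\,\varphi(\sigma').$$
It suffices to check this when $\sigma$ and $\sigma'$ differ in two coordinates. Products and marginals preserve log-supermodularity [1].

## 3 Problem Setup

An Ising model on $G=(V,E)$ gives a configuration $\sigma\in\{\pm1\}^V$ probability $w(\sigma)/Z$, where
$$w(\sigma)=\prod_{e=vv':\ \sigma_v\ne\sigma_{v'}}t_e\prod_{v:\ \sigma_v=-1}b_v,\qquad Z=\sum_\sigma w(\sigma).$$
The weights $t_e=e^{-2J_e}$ and $b_v=e^{-2h_v}$ are positive rationals written in binary. The input includes a *defect set* $R\subseteq V$ such that

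- $b_v=1$ for every $v\notin R$;
- $t_e\le1$ for every edge with an end outside $R$.

A family of models is *approximately tractable* if randomized algorithms solve the following two tasks in time polynomial in the input length and $1/\varepsilon$.

- **Inference:** estimate $Z$ within a factor $e^{\pm\varepsilon}$ with probability at least $3/4$.
- **Sampling:** draw a configuration whose law is within total variation distance $\varepsilon$ of $w/Z$.

Taking medians makes the failure probability of inference exponentially small. We do this whenever polynomially many estimates are needed.

## 4 Reducing a Surface Model to a Particle Model

### 4.1 Surface Models

We first isolate the case of one surface with its vortices. A *surface model of order $\ell$* consists of the following data.

1. There is a simple triangulation $T$ of a closed surface of Euler genus at most $\ell$, and a set $X$ of *core* spins. The spins of the model are $V(T)\cup X$. Put $X_0=X\cap V(T)$. Edges of $T[X_0]$ are *core edges*. All other edges of $T$ are *bulk edges* and have rational weights $t_e\in(0,1]$.
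2. A set $Y\subseteq X$ of at most $\ell$ spins is *pinned* to prescribed values. The set $Y_0=Y\cap V(T)$ is nonempty, and every vertex of $X_0\setminus Y_0$ has a neighbor in $Y_0$. At most $\ell$ paths of $T[X_0]$ cover $X_0$.
3. Each $v\in X_0$ has a set $B_v\subseteq X$ with $v\in B_v$ and $|B_v|\le\ell$. For each $x\in X\setminus Y$, the set $\{v:x\in B_v\}$ is nonempty and connected in $T[X_0]$.
4. There is a list of *factors*, which are positive rational functions of core spins, given as tables. Any two unpinned arguments of a factor are adjacent in $T$ or lie in a common set $B_v$.

The weight of a configuration is the product of the factors and of the weights of bulk edges with unequal ends.

**Theorem 1.** *For each fixed $\ell$, surface models of order $\ell$ are approximately tractable.*

The proof occupies the rest of this section and Section 5. Constants and exponents may depend on $\ell$.

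### 4.2 Domain Walls

Form a dual graph $D$ with one vertex for each face of $T$. Each bulk edge gives a dual edge of the same weight. Each core edge gives two half-edges of weight $1$, one in each incident face. We call these half-edges *ports*, and we call both dual edges and ports *elements*. Every vertex of $D$ meets three elements.

A set $F$ of elements is *even* if it meets each vertex of $D$ zero or two times. It is then a vertex-disjoint union of cycles and *walls*, which are paths joining two ports. Write $t^F$ for the product of the weights in $F$.

Choose cycles of $T$ that form a basis of the first homology of the surface over $\mathbb F_2$. Also choose $y_0\in Y_0$, and a path from $y_0$ to each other vertex of $Y_0$. Let $\gamma(F)$ list the parities with which $F$ crosses these at most $2\ell$ cycles and paths. For a core edge, only one designated port counts as a crossing. Let $\gamma^*$ be zero on the cycles. On each path, let it record whether the two pinned ends differ.

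The *label* of $F$ is the pair consisting of its set of ports and $\gamma(F)$. Labels are added over $\mathbb F_2$. For a label $a$, define
$$z(a)=\sum_{F\text{ even with label }a}t^F,\qquad W(a)=\frac{z(a)}{z(0)}.$$
For a core configuration $\sigma$, let $S(\sigma)$ be the set of ports whose edges have unequal ends. Core configurations always respect the pinned values.

**Lemma 1.** *The extensions of $\sigma$ to $V(T)$ correspond bijectively to the even sets $F$ with label $(S(\sigma),\gamma^*)$, and their bulk weights are $t^F$. For every label $a$, one can compute $z(a)$ in polynomial time. If $z(a)>0$, one can also sample an even set with label $a$ with probability $t^F/z(a)$, up to exponentially small error.*

The next lemma is where ferromagnetism enters.

**Lemma 2.**

*(a) For all labels $a,a'$, we have $W(a+a')\ge W(a)W(a')$.*

*(b) Let $a_0,\dots,a_m$ be labels with disjoint port sets. Consider the vertex-disjoint unions $F_0\cup\dots\cup F_m$ of even sets such that $F_i$ has label $a_i$ and $F_1,\dots,F_m$ contain no cycles. Their total weight is at most $z(0)\prod_{i=0}^mW(a_i)$.*

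### 4.3 Particles

Call the spins of $X\setminus Y$ *variables*, and substitute the pinned values into the factors. The *scope* of a factor is its set of variables. Add a constant factor $1$ with scope $B_v\setminus Y$ for each $v$. Then multiply together factors with equal scopes. Finally, treat each port as a separate constant factor $1$, whose scope is the set of unpinned ends of its edge. Let $\Phi$ be the resulting set of factors.

For $U\subseteq\Phi$, let $\partial U$ be the set of variables that occur both in $U$ and in $\Phi\setminus U$. A *piece* is a nonempty $U$ with $|\partial U|\le c$, where $c$ is supplied by the following lemma.

**Lemma 3.** *There are $c=c(\ell)$ and $d=O(1+\log|\Phi|)$ with the following properties.*

*(a) All pieces can be listed in polynomial time.*

*(b) Let $U$ be a piece that contains all ports of an even set $F$. Then $U$ can be split recursively into pairs of pieces, stopping at pieces with at most two factors. This can be done in depth at most $d$, without ever separating the two ports of a wall of $F$.*

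A *fragment* is a triple $p=(U,\sigma,\gamma)$. Here $U\subseteq\Phi$, the assignment $\sigma$ gives values to the variables occurring in $U$, and $\gamma$ is a parity vector. Its weight is
$$\omega(p)=W\big(S_U(\sigma),\gamma\big)\prod_{\varphi\in U}\varphi(\sigma),$$
where $S_U(\sigma)$ is the set of ports in $U$ whose edges have unequal ends.

Two fragments can be *merged* if their factor sets are disjoint and their assignments agree on common variables. The merger $p_1\oplus p_2$ unites the factor sets and the assignments, and adds the parity vectors. Lemma 2(a) gives
$$\omega(p_1\oplus p_2)\ge\omega(p_1)\,\omega(p_2).\tag{1}$$

A *particle* is a fragment of positive weight whose factor set is a piece. Its *type* is $(U,\sigma|_{\partial U},\gamma)$ and its *size* is $|U|$. Particles and types of size at most two are *elementary*. There are polynomially many types and polynomially many elementary particles. Whether two particles merge into a particle depends only on their types, and so does the resulting type.

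Let $Z_u$ be the total weight of the particles of type $u$. For such a particle $p$, put $\pi(p)=\omega(p)/Z_u$. By Lemma 1, the partition function of the surface model is
$$z(0)\,Z_{u^*},\qquad u^*=(\Phi,\emptyset,\gamma^*).\tag{2}$$
Moreover, $\pi$ restricted to type $u^*$ is the marginal law of the core.

**Lemma 4.**

*(a) Let $u$ be a non-elementary type, and let $(u_1,u_2)$ range over the pairs of types that merge into $u$. Then*
$$\max Z_{u_1}Z_{u_2}\le Z_u\le\sum Z_{u_1}Z_{u_2}.\tag{3}$$

*(b) Each particle $p$ is the root of a random binary tree of particles, of depth at most $d$, whose leaves are elementary and whose inner particles are the mergers of their children. These trees can be chosen with the following property. If $p$ is drawn from $\pi$ on any one type, then for all particles $p_1,\dots,p_m$ with disjoint factor sets,*
$$\mathbb P(p_1,\dots,p_m\text{ all occur in the tree})\le\prod_{i=1}^m\pi(p_i).\tag{4}$$

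Inequality (4) loses nothing with the depth of the tree. The trees are used only in the analysis.

## 5 Coagulation and Fragmentation of Particles

### 5.1 The Markov Chain

By (3), we can determine which types are nonempty by induction on size. List the nonempty types as $u_1,\dots,u_M$ in order of nondecreasing size.

*Stage $i$* uses only the first $i$ types, together with positive estimates $\hat Z_1,\dots,\hat Z_i$. For a particle $p$ of type $u_j$, set
$$\lambda(p)=\omega(p)/\hat Z_j=\rho_j\,\pi(p),\qquad \rho_j=Z_{u_j}/\hat Z_j.$$
We assume that the estimates satisfy
$$\tfrac12\le\rho_j\le2\quad(j<i),\qquad \tfrac1{16M^2}\le\rho_i\le2.\tag{5}$$

A state $\eta$ is a finite multiset of particles. Let $\nu_i$ be the law under which the multiplicities $\eta(p)$ are independent Poisson variables with means $\lambda(p)$. For a set $\alpha$ of distinct particles, write $\eta(\alpha)$, $\lambda(\alpha)$ and $\pi(\alpha)$ for the corresponding products over $p\in\alpha$. Empty products equal $1$.

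The chain has two kinds of *reactions*:
$$\emptyset\leftrightarrow\{p\}\quad(p\text{ elementary}),\qquad\quad \{p_1,p_2\}\leftrightarrow\{p_1\oplus p_2\}.$$
For a reaction $r$ with sides $\alpha,\alpha'$, put $c_r=\min(\lambda(\alpha),\lambda(\alpha'))$. In continuous time, the chain replaces $\alpha$ by $\alpha'$ at rate $c_r\,\eta(\alpha)/\lambda(\alpha)$, and symmetrically in the other direction.

The total size of the population grows only through the creation of elementary particles, so the chain does not explode. The Poisson law satisfies
$$\nu_i(\eta+\alpha)\cdot(\eta+\alpha)(\alpha)=\nu_i(\eta)\,\lambda(\alpha).\tag{6}$$
Hence the chain is reversible for $\nu_i$, and its Dirichlet form is
$$\mathcal E(f)=\sum_rc_r\,\mathbb E_{\nu_i}(\nabla_rf)^2,\qquad \nabla_rf(\eta)=f(\eta+\alpha)-f(\eta+\alpha').$$

**Lemma 5.** *Under (5), every bounded $f\ge0$ satisfies*
$$\operatorname{Var}_{\nu_i}f\le16M^2\,4^d\,\|f\|_\infty\sqrt{\mathcal E(f)}.$$

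Since $d$ is logarithmic, the constant is polynomial. This gives convergence from any initial law of bounded density. We obtain such initial laws by introducing the types one at a time.

**Lemma 6.** *Under (5), one can sample from $\nu_i$ within total variation distance $\delta$, in time polynomial in the input length and $1/\delta$.*

### 5.2 Inference

We compute the estimates in order, each within a factor $e^{\pm\varepsilon}$, where $\varepsilon\le1/2$. Elementary types are summed exactly. For a non-elementary type $u_i$, take the provisional estimate
$$\hat Z_i=4\sum\hat Z_j\hat Z_{j'},$$
where the sum is over the pairs $(u_j,u_{j'})$ that merge into $u_i$. The earlier estimates are correct within a factor $2$. Thus (3) gives $1/(16M^2)\le\rho_i\le1$, and Lemma 6 applies.

Under $\nu_i$, the probability that no particle of type $u_i$ is present equals $e^{-\rho_i}$. Polynomially many independent runs estimate this probability within $\varepsilon/(100M^2)$. This determines $\rho_i$, and hence $Z_{u_i}=\rho_i\hat Z_i$, within a factor $e^{\pm\varepsilon}$. We replace $\hat Z_i$ by the result and continue.

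Each new estimate is measured afresh, so errors in earlier estimates do not propagate. All runs have a polynomial time limit, which also bounds the running time if an estimate has failed. Equation (2) now solves the inference task.

### 5.3 Sampling

Using the final estimates, draw from $\nu_M$. With probability at least $1/4$, the population contains exactly one particle of type $u^*$. Conditioned on this event, that particle has law $\pi$. Thus $O(\log(1/\varepsilon))$ attempts give a core configuration with the required accuracy. Lemma 1 extends it to the bulk. This completes the proof of Theorem 1.

## 6 Apex-Minor-Free Topology

### 6.1 Decomposition into Surface Models

Let $G^R$ be obtained from $G$ by adding a vertex $o$ adjacent to every vertex of $R$. Give the edge $ov$ weight $b_v$. The original model is then the zero-field model on $G^R$ with $\sigma_o=+1$.

**Lemma 7.** *For every apex graph $H$ and integer $k$ there is an apex graph $H'$ with the following property. If $G$ is $H$-free and $\mathrm{bd}(G,R)<k$, then $G^R$ is $H'$-free.*

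We use the structure theorem of Dvořák and Thomas [7]; see also [15].

**Theorem 2** [7]**.** *For every apex graph $H'$ there is a constant $\ell$ such that, given an $H'$-free graph, one can compute in polynomial time a tree decomposition with adhesion sets of size at most $\ell$ and the following structure on each torso $\Gamma$.*

- *There is a set $A$ of at most $\ell$ vertices with $\Gamma-A=\Gamma_0\cup\Gamma_1\cup\dots\cup\Gamma_s$ and $s\le\ell$. The graph $\Gamma_0$ is embedded in a surface of Euler genus at most $\ell$.*
- *The vortices $\Gamma_1,\dots,\Gamma_s$ are disjoint and are attached along disjoint discs whose interiors avoid $\Gamma_0$. Each meets $\Gamma_0$ in the vertices $v_1,\dots,v_q$ that lie in this order around its disc. It has a path decomposition $B_{v_1},\dots,B_{v_q}$ with $v_j\in B_{v_j}$ and $|B_{v_j}|\le\ell$.*
- *Call a vertex of $\Gamma_0$ ordinary if it lies in no vortex. An ordinary vertex has no neighbor in $A$, and each adhesion set of this bag that contains it has at most three vertices.*

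Apply this theorem to $G^R$, and root the decomposition at a bag containing $o$. For a node $\tau$, let $K_\tau$ be the adhesion set shared with its parent. At the root put $K_\tau=\{o\}$.

Let $V_\tau$ be the set of vertices outside $K_\tau$ that occur in the subtree of $\tau$. Define the table $\varphi_\tau(\sigma_{K_\tau})$ by summing over the spins of $V_\tau$ the weight of all edges with an end in $V_\tau$. At the root, $\varphi_\tau(+1)=Z$. If $C_\tau$ is the bag of $\tau$, then
$$\varphi_\tau(\sigma_{K_\tau})=\sum_{\sigma_{C_\tau\setminus K_\tau}}\ \prod_{\substack{e=vv'\subseteq C_\tau,\ e\not\subseteq K_\tau\\ \sigma_v\ne\sigma_{v'}}}t_e\ \prod_{\tau'\text{ child of }\tau}\varphi_{\tau'}(\sigma_{K_{\tau'}}).\tag{7}$$

Call $\tau$ *clean* if $o\notin K_\tau$. Call a table *pairwise ferromagnetic* if it is a positive constant times a product of weights in $(0,1]$, one for each pair of unequal spins.

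**Lemma 8.** *Replace the children's tables in (7) by positive rational tables. Assume that each clean child with $|K_{\tau'}|\le3$ is given a pairwise ferromagnetic table with rational weights. After free auxiliary spins are added, the sum (7) splits into boundedly many surface models of order $O(\ell)$, which can be constructed in polynomial time.*

### 6.2 Inference and Sampling via Dynamic Programming

As in [24, 25], inference proceeds from the leaves to the root, and sampling proceeds from the root to the leaves. Lemma 8 and Theorem 1 handle each node. The tables are now only estimates, so we perturb those of clean nodes slightly to keep them ferromagnetic. This gives our main result.

**Theorem 3.** *Fix an apex graph $H$ and an integer $k$. Ising models on $H$-free graphs $G$, given with a defect set $R$ such that $\mathrm{bd}(G,R)<k$, are approximately tractable.*

Here are two cases in which the condition on $R$ is easy to check. Given some faces of a plane graph, let the first *layer* consist of their vertices. Each subsequent layer consists of the remaining vertices that share a face with the previous layer.

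**Corollary.** *For fixed $q$, $r$ and a fixed apex graph $H$, the following families are approximately tractable:*

*(a) models on plane graphs whose defect set lies in the first $r$ layers around $q$ faces;*

*(b) models on $H$-free graphs whose defect set consists of $q$ vertices and all their neighbors.*

Part (a) includes the lattice of Section 1. Part (b) includes the zero-field models on $H$-free graphs whose antiferromagnetic edges are covered by $q$ vertices.

### 6.3 Discussion: A Dichotomy

For a class $\mathcal C$ of marked graphs, consider all Ising models on $G$ with defect set $R$, where $(G,R)\in\mathcal C$.

**Theorem 4.** *Let $\mathcal C$ be a minor-closed class of marked graphs whose underlying graphs exclude some fixed apex graph. If $\mathrm{bd}$ is bounded on $\mathcal C$, these models are approximately tractable. Otherwise, neither inference nor sampling can be done in randomized polynomial time unless $\mathrm{NP}=\mathrm{RP}$.*

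The hard side is the classical hardness of planar models with fields [4]. Its instances use both fields and antiferromagnetic couplings. The content of Theorem 4 is that these instances are the only obstruction within its scope.

## 7 Conclusion

On graphs that exclude an apex minor, a zero-field ferromagnet remains approximately tractable under arbitrary disorder on any set of bounded bidimensionality. For minor-closed classes this condition is sharp unless $\mathrm{NP}=\mathrm{RP}$. The proof replaces the independence of subproblems, on which dynamic programming normally rests, by inequalities (3) and (4). The resulting polynomials are large, and the algorithms have not been implemented.

## Appendix A. Technical Proofs

**Lemma 1 proof.** Given an extension of $\sigma$, take the elements whose edges have unequal ends. This set is even and has the stated label and weight.

Conversely, let $F$ be even with label $(S(\sigma),\gamma^*)$. It contains both ports of a core edge or neither, so it defines a set of edges of $T$. This set meets every face boundary and every basis cycle evenly. It therefore meets every cycle evenly, and is the cut of a unique configuration that agrees with $\sigma$ at $y_0$. The path parities give agreement on $Y_0$. The ports then give agreement on $X_0$, because each of its remaining vertices is adjacent to $Y_0$.

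To compute $z(a)$, fix the ports as $a$ prescribes. Expand the at most $2\ell$ conditions on $\gamma(F)$ in characters. Each resulting term sums, with edge weights $\pm t_e$, over subgraphs with prescribed degree parities. If one such subgraph exists, symmetric difference with it converts the term into a known multiple of a sum over even subgraphs, with weights $\pm t_e^{\pm1}$. Fisher's construction [9] turns this into a weighted count of perfect matchings on the same surface. That count takes polynomial time [10, 29].

The same computation works after any elements have been fixed as present or absent. We can therefore sample $F$ one element at a time. ∎

**Lemma 2 proof.** Let $\psi(F)\in\mathbb F_2^n$ record the label of $F$ together with its degree parities. This map is linear. For a set $D'$ of elements and any $a\in\mathbb F_2^n$, put
$$z_{D'}(a)=\sum_{F\subseteq D':\ \psi(F)=a}t^F.$$
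Labels of even sets are identified with vectors whose degree parities vanish.

Grouping pairs of sets by their symmetric difference $L$ gives
$$z_{D'}(a)\,z_{D'}(a')=\sum_{L\subseteq D':\ \psi(L)=a+a'}t^L\,q_L(a),\qquad q_L(a)=\sum_{F\subseteq D':\ \psi(F)=a}\ \prod_{e\in F}s_e,$$
where $s_e=1$ on $L$ and $s_e=t_e^2$ elsewhere. By Fourier inversion,
$$q_L(a)=2^{-n}\sum_{\chi}(-1)^{\chi\cdot a}\prod_{e\in D'}\big(1+(-1)^{\chi\cdot\psi(e)}s_e\big).$$
Every product is nonnegative, since $s_e\le1$. Hence $q_L(a)\le q_L(0)$, and
$$z_{D'}(a)\,z_{D'}(a')\le z_{D'}(0)\,z_{D'}(a+a').\tag{8}$$
This proves (a).

Adding an element $e$ to $D'$ replaces $z_{D'}(a)$ by $z_{D'}(a)+t_ez_{D'}(a+\psi(e))$. By (8) with $a'=\psi(e)$, this cannot decrease the ratio $z_{D'}(a)/z_{D'}(0)$. Thus, for every label $a$,
$$z_{D'}(a)\le z_{D'}(0)\,W(a).\tag{9}$$

For (b), we prove by induction on $m$ that the unions contained in $D'$ have total weight at most $z_{D'}(0)\prod_iW(a_i)$. The case $m=0$ is (9).

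For $m>0$, fix $F_m$, and let $D'-F_m$ be obtained by removing all elements that meet a vertex of $F_m$. By induction, the total weight is at most
$$\prod_{i<m}W(a_i)\cdot\sum_{F_m}t^{F_m}\,z_{D'-F_m}(0).$$
A set counted by $z_{D'-F_m}(0)$ consists of cycles. Its union with $F_m$ has label $a_m$, and $F_m$ is recovered as the set of walls of this union. The last sum is therefore at most $z_{D'}(a_m)$. Apply (9) once more. ∎

**Lemma 3 proof.** (a) Let $c$ be any constant, and fix a set $B$ of at most $c$ variables. Join two factors if they share a variable outside $B$. We claim that this graph on $\Phi$ has boundedly many components.

The set $X_0\setminus(Y\cup B)$ is covered by boundedly many paths of core edges. The ports along one such path connect all factors that contain any of its vertices. Every other variable outside $B$ lies in some $B_v$. If $v\notin Y\cup B$, the factor on $B_v\setminus Y$ connects it to one of these paths. At most $(\ell+c)\ell$ variables remain. Finally, only boundedly many factors have their scope inside $B$, since $T$ is simple and factors other than ports have distinct scopes. This proves the claim.

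A set $U$ with $\partial U=B$ is a union of components. We can thus list the pieces by enumerating $B$.

(b) Group the two ports of each wall of $F$ into one *block*. Every other factor is a block by itself. We first find a tree decomposition on the variables, with bags of size at most $\kappa=\kappa(\ell)$, such that the variables of each block lie in one bag.

Subdivide each edge of $T[X_0]$ at its midpoint. For each wall, join the midpoints at its two ends by an edge, discarding loops and repetitions. Walls are vertex-disjoint in $D$ and cross only bulk edges, so this graph is embedded in the surface. Each of its vertices is within distance three of $Y_0$. Joining $y_0$ to the rest of $Y_0$ gives a graph of radius at most four and Euler genus at most $3\ell$. A graph of radius $r$ and Euler genus $g$ has treewidth $O((g+1)r)$ [6]. Take a tree decomposition of this width.

Add the two ends of each core edge to every bag that contains its midpoint. Then add $B_v\setminus Y$ to every bag that contains $v$, simultaneously for all $v$. Condition 3 ensures that the bags containing a given variable still form a subtree. Delete midpoints and pinned spins from all bags. Each port and each wall now has its variables in one bag. For any other factor, each pair of its variables lies in a bag. By the Helly property of subtrees, its whole scope does too.

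By duplicating bags, we obtain a tree of maximum degree three whose leaves are the blocks, and in which at most $\kappa$ variables occur on both sides of any edge. Suppose the leaves carry nonnegative weights, none exceeding $2/3$ of the positive total. Then some edge has at most $2/3$ of the total on each side. Otherwise, orient each edge toward its heavier side. A sink cannot be a leaf, and an inner sink would have at most three branches, each carrying less than $1/3$.

Put $c=6\kappa$. The piece $U$ is a union of blocks. We split any such piece $U'$ with at least three factors as follows.

- If $|\partial U'|\le5\kappa$, give weight one to each of its blocks, of which there are at least two. Each part has at most $2/3$ of the blocks, and its boundary has size at most $6\kappa$.
- Otherwise, assign each variable of $\partial U'$ to one block of $U'$ containing it, and weight the blocks by these counts. No block has weight above $\kappa$. Each part has boundary of size at most $\frac23\cdot6\kappa+\kappa=5\kappa$.

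The second rule is never used twice in succession. The depth is therefore at most $2\log_{3/2}|\Phi|+2$. ∎

**Lemma 4 proof.** Let $p=(U,\sigma,\gamma)$, and put $a=(S_U(\sigma),\gamma)$. Draw an even set $F$ with label $a$, with probability $t^F/z(a)$. Split $U$ as in Lemma 3(b), using a fixed rule.

Distinguish one factor of $U$. To a piece $U'$ of the tree, assign the walls that end in $U'$. If $U'$ contains the distinguished factor, also assign it all cycles of $F$. Let $\gamma'$ be the parity vector of the assigned set. Place at $U'$ the fragment with parity vector $\gamma'$ and the restriction of $\sigma$. The assigned set shows that this fragment has positive weight, so it is a particle. Each inner particle is the merger of its children.

Fix $p_1,\dots,p_m$ with disjoint factor sets. They can all occur in the tree only if $p=p_0\oplus p_1\oplus\dots\oplus p_m$ for a fragment $p_0$, which is then unique. The factor set of $p_0$ may be empty and need not be a piece.

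If they all occur, $F$ splits into vertex-disjoint even sets that carry the labels of $p_0,\dots,p_m$. Only the part with the distinguished factor contains cycles. Apply Lemma 2(b) with that part in the role of $F_0$, and multiply by the values of the factors. We obtain
$$\omega(p)\,\mathbb P(p_1,\dots,p_m\text{ occur}\mid p)\le\omega(p_0)\prod_{i=1}^m\omega(p_i).\tag{10}$$

For (a), take $p_1,p_2$ to be the children of the root. Then $p_0$ is empty and has weight $1$. Summing (10) gives the upper bound in (3). The lower bound follows from (1), since merging is injective on a fixed pair of types.

For (b), let $p$ range over a type $u$. Let $\mathcal P$ be the set of fragments $p_0$ that arise, and let $u_i$ denote the type of $p_i$. Take any $p_0\in\mathcal P$, and replace each $p_i$ by an arbitrary particle of type $u_i$. Every variable that $p_i$ shares with another part, or with a factor outside $U$, is fixed by $u_i$. The parts therefore still merge, and by (1) the result is a particle of type $u$. Distinct choices give distinct particles. Hence (1) gives
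$$\sum_{p_0\in\mathcal P}\omega(p_0)\prod_{i=1}^mZ_{u_i}\le Z_u.$$
Sum (10) over $p$, divide by $Z_u$, and use this bound to obtain (4). ∎

**Lemma 5 proof.** Throughout, $\eta$ has law $\nu_i$. The Poincaré inequality for a Poisson variable [23], applied to each coordinate, states that
$$\operatorname{Var}f\le\sum_p\lambda(p)\,\mathbb E\big(f(\eta+p)-f(\eta)\big)^2.$$
Since $f\ge0$ and $\rho_j\le2$, it follows that
$$\operatorname{Var}f\le2\|f\|_\infty\sum_{j\le i}\mathbb E\,\big|f(\eta+P_j)-f(\eta)\big|,\tag{11}$$
where $P_j$ has law $\pi$ on type $u_j$ and is independent of $\eta$.

Fix $j$, and draw the tree of $P_j$ from Lemma 4, independently of $\eta$. Dismantle it in depth-first order, splitting inner particles and deleting leaves. This leads from $\eta+P_j$ to $\eta$ in fewer than $2^{d+1}$ reactions. Every particle below the root has smaller size, so its type precedes $u_j$.

At step $s$, let $r_s$ be the reaction used, and let $\beta_s$ be the set of particles waiting to be processed. Then $|\beta_s|\le d$. The contribution of this step to the expectation in (11) is at most
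$$\Delta_s=\mathbb E\,|\nabla_{r_s}f(\eta+\beta_s)|,$$
where the integrand is zero if the dismantling has ended.

Define
$$D_r(\eta)=\sum_\beta\mathbb P(r_s=r,\ \beta_s=\beta)\,\frac{\eta(\beta)}{\lambda(\beta)}.$$
By (6) and the Cauchy–Schwarz inequality,
$$\Delta_s=\sum_r\mathbb E\big[|\nabla_rf|\,D_r\big]\le\sqrt{\mathcal E(f)}\,\Big(\sum_r\frac{\mathbb E D_r^2}{c_r}\Big)^{1/2}.\tag{12}$$
The first two Poisson moments give
$$\frac{\mathbb E[\eta(\beta)\eta(\beta')]}{\lambda(\beta)\lambda(\beta')}=\prod_{p\in\beta\cap\beta'}\Big(1+\frac1{\lambda(p)}\Big)=\sum_{I\subseteq\beta\cap\beta'}\frac1{\lambda(I)}.$$
Consequently,
$$\mathbb ED_r^2=\sum_I\frac{\mathbb P(r_s=r,\ I\subseteq\beta_s)^2}{\lambda(I)}.\tag{13}$$

Let $\alpha,\alpha'$ be the sides of $r$. On the event in (13), each of $\alpha\cup I$ and $\alpha'\cup I$ consists of particles of the tree with disjoint factor sets. By (5), particles below the root satisfy $\pi\le2\lambda$, and the root satisfies $\pi\le16M^2\lambda$. Applying (4) to both sets gives
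$$\mathbb P(r_s=r,\ I\subseteq\beta_s)\le\min\big(\pi(\alpha),\pi(\alpha')\big)\,\pi(I)\le16M^2\,c_r\,2^{|I|}\lambda(I).$$
Use this bound for one of the two probabilities in each term of (13). Then
$$\sum_r\frac{\mathbb ED_r^2}{c_r}\le16M^2\;\mathbb E\sum_{I\subseteq\beta_s}2^{|I|}\le16M^2\,3^d.$$
By (12), $\Delta_s\le4M\,3^{d/2}\sqrt{\mathcal E(f)}$. Summing over steps and types in (11) gives the constant
$$2M\cdot2^{d+1}\cdot4M\,3^{d/2}\le16M^2\,4^d.\qquad∎$$

**Lemma 6 proof.** Let $\nu_0$ be concentrated on the empty population. Starting from it, run stages $1,\dots,i$, each for time $\Theta$.

Suppose first that stage $j$ starts exactly from $\nu_{j-1}$. This law is $\nu_j$ conditioned on the absence of type $u_j$. Its density $f_0$ with respect to $\nu_j$ is therefore at most $e^{\rho_j}\le e^2$. By reversibility, the density $f_t$ at any later time obeys the same bound. The spectral theorem gives
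$$\mathcal E(f_\Theta)\le\|f_0\|_2^2\,\sup_{x\ge0}xe^{-2x\Theta}\le e^4/\Theta.$$
By Lemma 5, $\operatorname{Var}f_\Theta\le16e^4M^24^d/\sqrt\Theta$. The total variation distance from $\nu_j$ is at most $\frac12\sqrt{\operatorname{Var}f_\Theta}$. A polynomial $\Theta$ makes this at most $\delta/(3M)$. Markov kernels do not increase total variation distance, so the errors of all stages add up to at most $\delta/3$.

It remains to bound the work. A particle has at most $M^2$ splittings, because the two types determine the parts. In a population of $n$ particles, the available reactions and their rates can thus be computed in polynomial time, using Lemma 1 for the weights. The total rate is at most $n^2+(M^2+1)n$ plus the number of elementary particles.

Under $\nu_j$, the number $n$ is Poisson with mean at most $2M$. Since $f_t\le e^2$, a stage started from $\nu_{j-1}$ makes polynomially many jumps in expectation. By Markov's inequality, a polynomial limit on the number of jumps is exceeded with probability at most $\delta/(3M)$. We impose this limit in every stage, which also bounds the population size. Finally, generating random choices and waiting times to polynomially many bits adds error at most $\delta/3$. ∎

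**Lemma 7 proof.** Let $A_s$ be the $s\times s$ grid with an added vertex adjacent to all grid vertices. Every planar graph is a minor of a grid, so $H$ is a minor of $A_s$ for some $s\ge2$.

We need one observation. Suppose a grid of side $s^j$ is colored with at most $j$ colors. Then some subsquare can be cut into $s\times s$ equal cells so that one color occurs in every cell. This is clear for $j=1$. For larger $j$, cut the grid into $s\times s$ cells and fix a color. If some cell misses that color, apply induction to that cell.

Assume $k\ge2$, put $m=ks^{k^2}$, and let $H'=A_m$. Suppose that $G^R$ has an $A_m$ minor. Cut its grid into $k\times k$ blocks of side $s^{k^2}$. If $o$ is not in the apex branch set, some block avoids $o$ and gives an $A_s$ minor of $G$.

Otherwise, consider the components of the apex branch set after deleting $o$. Each contains a vertex of $R$. Each grid branch set either meets $R$ or is adjacent to one of these components.

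Suppose that every block meets $R$ or is adjacent to at least $k^2$ components. Assign distinct adjacent components to the blocks that miss $R$. Contracting the blocks together with their assigned components shows that $\mathrm{bd}(G,R)\ge k$, a contradiction.

Thus some block misses $R$ and is adjacent to fewer than $k^2$ components. Color each of its branch sets by an adjacent component. The observation gives an $A_s$ minor of $G$, again a contradiction. ∎

**Lemma 8 proof.** Let $\Gamma$ be the torso of $\tau$. The root bag contains $o$, so if $o$ occurs anywhere in the subtree of $\tau$, then $o\in K_\tau$.

Let the core $X$ consist of $A$, $K_\tau$ and the vortex vertices, together with all neighbors of $o$ in $\Gamma$ if $o\in K_\tau$. Consider a vertex $v\in C_\tau\setminus X$. It is ordinary. It is not in $R$, since otherwise the edge $ov$ would lie in a bag of the subtree, which would put $o$ in $K_\tau$ and $v$ in $X$. Hence every edge at $v$ in (7) lies in $\Gamma_0$ and has weight at most $1$.

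If $v\in K_{\tau'}$ for a child $\tau'$, then $|K_{\tau'}|\le3$. Also $o\notin K_{\tau'}$, because $K_{\tau'}$ is a clique of $\Gamma$. This child's table is therefore pairwise ferromagnetic. Multiply each of its pair weights that has an end outside $X$ into the corresponding edge of $\Gamma_0$. All remaining terms of (7) are factors on cliques of $\Gamma[X]$.

We now extend $\Gamma_0$, giving all new edges weight $1$ and never duplicating an edge.

- Inside each vortex disc, add the path $v_1\cdots v_q$ and a new *hub* adjacent to $v_1,\dots,v_q$. Put the hubs in $X$.
- If $o\in\Gamma_0$, add a path through its current neighbors in their order around $o$. All these neighbors are in $X$.
- Add further vertices and edges to obtain a simple triangulation $T$ of linear size. Put one arbitrary vertex $y$ of $T$ in $X$. Any weight on an edge that thereby becomes a core edge is treated as a factor.

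Let $Y$ consist of $A$, $K_\tau$, the hubs and $y$. Keep the vortex sets $B_v$, and put $B_v=\{v\}$ for the other vertices of $X_0$.

Conditions 1 and 3 of Section 4.1 hold by construction. For condition 2, each unpinned vertex of $X_0$ is adjacent to a hub or to $o$, and lies on one of the added paths. The pinned vertices are covered by one-vertex paths. Condition 4 holds because each edge of $\Gamma-A$ lies in $\Gamma_0$ or in a vortex set $B_v$.

Each assignment to $Y\setminus K_\tau$ thus gives a surface model of order $O(\ell)$. The auxiliary spins are free, so each contributes a factor $2$ to the total. ∎

**Theorem 3 proof.** Use Lemma 7 and Theorem 2 to decompose $G^R$. Let $n$ be the number of nodes, and let $\delta$ be a sufficiently small constant multiple of $\varepsilon/(\ell^2n)$.

We store a rational table $\tilde\varphi_\tau$ at each node, working upward. Let $g_\tau$ be the exact value of (7) when the children's stored tables are used. We maintain three properties:

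1. $\tilde\varphi_\tau=e^{\pm O(\ell^2\delta)}g_\tau$.
2. If $\tau$ is clean, then $\tilde\varphi_\tau$ is symmetric and log-supermodular.
3. If $\tau$ is clean and $|K_\tau|\le3$, then $\tilde\varphi_\tau$ is pairwise ferromagnetic with rational weights.

By Lemma 8 and Theorem 1, we can estimate each entry of $g_\tau$ within a factor $e^{\pm\delta}$. The logarithms of all entries are polynomially bounded, so the estimates can be rounded to polynomially many bits. If $\tau$ is not clean, we store these estimates.

Let $\tau$ be clean. Its children are clean and $V_\tau$ contains no defect. Hence $g_\tau$ is symmetric and log-supermodular. Estimate one entry from each pair $\pm\sigma$, and use that value for both. Then multiply each entry by $\theta$ once for every pair of unequal spins, where $\theta\in[e^{-3\delta},e^{-2\delta}]$ is rational.

On a logarithmic scale, estimation can violate a two-coordinate supermodularity inequality by at most $4\delta$. The correction adds $-2\log\theta\ge4\delta$ to it. Properties 1 and 2 follow.

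A positive symmetric table $\varphi$ on at most three spins is a constant times a product of pair weights. For three spins,
$$t_{12}^2=\frac{\varphi(-,+,+)\,\varphi(+,-,+)}{\varphi(+,+,+)\,\varphi(-,-,+)},$$
and similarly for the other pairs. For two spins, $t_{12}=\varphi(+,-)/\varphi(+,+)$. Log-supermodularity and symmetry make these weights at most $1$. Round them down to rationals within a factor $e^{-\delta}$, and store the resulting product. All three properties now hold.

The recursion (7) is positive and linear in each child's table, so logarithmic errors add over the nodes. The root estimate is therefore $e^{\pm O(n\ell^2\delta)}Z$. This solves inference.

To sample, start from $\sigma_o=+1$ and work downward. At each node, draw the remaining spins of its bag in proportion to the summands of $g_\tau$. To do so, first choose among the surface models of Lemma 8 using their estimated partition functions, and then apply Theorem 1. Make the total variation error at most $\delta$ per node.

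If these draws were exact, a full configuration would have probability
$$\frac{w(\sigma)}{g_{\mathrm{root}}(+1)}\prod_{\tau\ne\mathrm{root}}\frac{\tilde\varphi_\tau(\sigma_{K_\tau})}{g_\tau(\sigma_{K_\tau})}=e^{\pm O(n\ell^2\delta)}\,\frac{w(\sigma)}Z.$$
The total error, including the chance of a failed estimate, is thus at most $\varepsilon$. ∎

**Corollary proof.** It suffices to bound $\mathrm{bd}(G,R)$.

(a) A sufficiently large grid minor of a plane graph gives $q+1$ disjoint discs, each containing $r$ disjoint nested cycles around a branch set. One of the discs contains none of the $q$ given faces. A curve from such a face to the central branch set of this disc must meet all $r$ cycles first. That branch set therefore avoids the first $r$ layers, and hence avoids $R$.

(b) Suppose that every branch set of a sufficiently large grid minor meets $R$. Some subgrid of side $s^q$ avoids the $q$ given vertices, where $s$ is as in Lemma 7. Color each of its branch sets by an adjacent one of these vertices. The observation in that proof gives an $A_s$ minor, a contradiction. ∎

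**Theorem 4 proof.** The bounded case is Theorem 3. Otherwise $\mathcal C$ contains every fully marked grid, and hence every fully marked planar graph.

Let $G$ be planar with $N$ vertices. Put $\mu=2^{N+3}$, $t_e=\mu$ and $b_v=\mu^{1-\deg v}$. The configuration whose set of minus spins is $I$ has weight $\mu^{|I|-2e(I)}$, where $e(I)$ counts the edges inside $I$. Deleting an end of such an edge from $I$ increases the exponent. The largest exponent is therefore the independence number $\alpha(G)$, and
$$\mu^{\alpha(G)}\le Z\le2^N\mu^{\alpha(G)}.$$
An estimate of $Z$ within a factor $2$ determines $\alpha(G)$. Also, an exact sample is a maximum independent set with probability at least $7/8$, so a sample with error $1/8$ is one with probability at least $3/4$.

Computing $\alpha(G)$ for planar graphs is NP-hard [11]. Either algorithm would thus give $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

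## Appendix B. Future Work

- Theorem 4 does not cover classes that contain all apex graphs. Planar ferromagnets with arbitrary fields of both signs arise from two apex vertices and two defects, so a full classification would have to settle that case.
- We require zero field outside $R$. We do not know whether fields of one sign can be allowed there.
- Section 5 uses the model only through computable weights, the merging rule, and inequalities (3) and (4). It may apply to other models whose subproblems are positively correlated.
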